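# Initializing Services for Diverse Users Without the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider must choose $k$ services for users whose preferences and loss functions are unknown and may all differ. Bose et al. showed that sampling users in proportion to their current loss gives expected approximation ratio $K_{\rm OPT}(2+\log k)$ with $k$ preference queries. Here $K_{\rm OPT}$ measures how well the users inside each optimal cluster are aligned.

We remove the factor $\log k$ under the same assumptions on the losses. For every $0\le\Delta<k$, our algorithm makes at most $k+\Delta$ preference queries, returns at most $k$ services, and has expected ratio $O\big(K_{\rm OPT}(1+\log\frac{k}{\Delta+1})\big)$. In particular, $1.01k$ queries give ratio $O(K_{\rm OPT})$. No algorithm has a better dependence on $k$ and $\Delta$.

We also find the sharp constant for the original algorithm. When all alignment constants equal $c$, the factor $K_{\rm OPT}=4/c^2$ can be replaced by $(1+c)/c^2$, and by nothing smaller.

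## 1 Introduction

Consider $n$ users, where user $i$ has a preference $\phi_i\in\mathbb R^d$ and suffers loss $\mathcal L_i(\theta)$ on a service $\theta\in\mathbb R^d$. Each user takes the best service on offer, so a provider of $k$ services faces the problem

$$\min_{\theta_1,\dots,\theta_k\in\mathbb R^d}\ \sum_{i=1}^n\min\{\mathcal L_i(\theta_1),\dots,\mathcal L_i(\theta_k)\}.$$

The provider can deploy services and observe each user's loss on the service that user chooses. It can also ask a user for their preference, which is the expensive operation.

Bose et al. [3] introduced this model and the algorithm AcQUIre, an extension of $k$-means++ [2]. Their main theorem bounds its expected approximation ratio by $K_{\rm OPT}(2+\log k)$.

**Motivation.** The constant $K_{\rm OPT}$ involves only pairs of users in the same optimal cluster, and only through averages. Different clusters may have unrelated loss geometries. This makes the theorem suitable for diverse populations, but it also obstructs the known ways of removing $\log k$ from $k$-means++. Those methods move points between clusters using a global triangle inequality. We ask whether the logarithm can be removed while keeping $K_{\rm OPT}$ as the only other factor.

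**Contributions.**

- We give an algorithm with at most $k+\Delta$ preference queries, expected running time $O(nk)$, and expected ratio $O\big(K_{\rm OPT}(1+\log\frac k{\Delta+1})\big)$ (Theorem 3.1). It samples users by how much they would gain from a batch of trial services, rather than by their loss.
- We show that every algorithm with $k+\Delta$ queries has ratio $\Omega(\log\frac k{\Delta+1})$, already when $K_{\rm OPT}=4$ (Theorem 3.2). The extra queries are therefore necessary.
- With no extra queries, we determine the worst-case ratio of AcQUIre in terms of the smallest within-cluster alignment constant, up to an additive term that vanishes as $k\to\infty$ (Theorem 3.3).

### 1.1 Related Work

**Heterogeneous losses.** The closest work is [3]. Ding et al. [6] analyze the same sampling rule for smooth, strongly convex losses with condition number $\chi$. They prove the upper bound $4(\chi^2+\chi)(2+\log k)$ and the lower bound $\frac12\chi^2\log k$ for that rule.

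**Clustering.** The bound of Arthur and Vassilvitskii [2] was improved by Makarychev, Reddy and Shan [9]. Kaplan and Naori [7] recently found the exact ratio of the sampling rule for metric $k$-median, and Reddy [10] found it for Euclidean $k$-means. Both ratios grow as $2\log k$. These analyses concern powers of one common metric, and for such losses they can be sharper than a bound in terms of alignment alone. Theorem 3.3 uses the balancing method of [7] with a new balancing rule for heterogeneous losses.

**Constant-factor seeding.** For Euclidean $k$-means, a constant ratio follows from oversampling and reclustering [1], or from local search after seeding [8]. Choo et al. [4] show that $\varepsilon k$ local search steps suffice. The analysis of reclustering needs triangle inequalities across clusters, which $K_{\rm OPT}$ does not control. In our setting, a local optimum can be arbitrarily bad (Challenge 2).

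We borrow the potential function of Dasgupta [5] and the continuous-time view of sampling used in [9]. Our lower bounds adapt the coupon-collector and outlier instances of [2, 9, 10].

**Notation and Terminology.** For a set of services $\Theta$, let $\mathcal L_i(\Theta)=\min_{\theta\in\Theta}\mathcal L_i(\theta)$ and $\mathcal L(\Theta)=\sum_i\mathcal L_i(\Theta)$. Write $x^+=\max\{x,0\}$ and $S_m=\sum_{j=1}^m1/j$, with $S_0=0$. Logarithms are natural.

## 2 Problem Setup

We use the assumptions of [3]. All losses are nonnegative.

**Assumption 2.1 (Unique Minimizer).** $\mathcal L_i(\theta)=0$ if and only if $\theta=\phi_i$.

**Assumption 2.2 (Approximate Triangle Inequalities).** There are constants $c_{ij}=c_{ji}>0$ such that, for all users $i,j$ and all $\theta$,

- (i) $c_{ij}\mathcal L_i(\theta)\le\mathcal L_j(\theta)+\mathcal L_j(\phi_i)$;
- (ii) $c_{ij}\mathcal L_i(\phi_j)\le\mathcal L_j(\theta)+\mathcal L_i(\theta)$.

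These force $c_{ij}\le1$: use (ii) at $\theta=\phi_j$ if $\phi_i\ne\phi_j$, and use (i) in both directions otherwise. Both assumptions hold with $c_{ij}=c$ whenever some metric on $\mathbb R^d$ satisfies

$$\operatorname{dist}(\theta,\phi_i)\le\mathcal L_i(\theta)\le\operatorname{dist}(\theta,\phi_i)/c\qquad\text{for all }i,\theta.\tag{1}$$

**Objective.** A *preference query* reveals one $\phi_i$. A *deployment* of $\Theta$ reveals $\mathcal L_i(\Theta)$ for every user. We seek at most $k$ services with small total loss, using few preference queries.

**Definition 2.3.** Let $\Theta_{\rm OPT}$ be an optimal set of $k$ services, and let $\mathrm{OPT}=\mathcal L(\Theta_{\rm OPT})$. Assigning each user to a best service in $\Theta_{\rm OPT}$ partitions the users into *clusters* $B$. Define

$$K_{\rm OPT}=\max_B\ \frac{4\max_{j\in B}\sum_{i\in B}1/c_{ij}}{\min_{j\in B}\sum_{i\in B}c_{ij}}.$$

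There are two obstacles to a ratio of $O(K_{\rm OPT})$.

*Challenge 1. Usefulness is not mutual.* An outlier's preference may help many users in other clusters even though none of their preferences helps the outlier. A large drop in total loss therefore does not certify that a service was well spent.

*Challenge 2. Local optimality gives no guarantee.* Let $k\ge4$. Take users $v_1,\dots,v_k$ whose preferences are at mutual distance $\eta\ll1$, and let all other distances between distinct points be $1$. These users' losses equal distance.

Add $k-1$ groups of $k$ users, each group sharing a new preference. Member $a$ of each group has loss $1$ at $\phi_{v_a}$, and loss $3$ at every other service except its own preference. Then (1) holds with $c=1/3$, and $\mathrm{OPT}\le k\eta$.

The services $\phi_{v_1},\dots,\phi_{v_k}$ have total loss $k(k-1)$. No single swap improves them, since a swap saves at most $k$ and loses at least $2(k-2)$.

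## 3 Algorithm & Main Results

AcQUIre takes its first service to be the preference of a uniformly random user. Each later step adds the preference of a user sampled in proportion to their current loss. It stops early if the loss reaches zero. We change how the last few services are chosen.

**Algorithm 1: AcQUIre with Auditions**

1. **Input:** $k$ and $\Delta$. Set $s=\lfloor\Delta/240\rfloor$.
2. Run AcQUIre for $k$ steps. Let $\Theta^0$ be its first $k-s$ services.
3. If $s\ge1$ and the loss is positive, run $\mathrm{Audition}(\Theta^0,s)$ twice, independently.
4. **Return** the best of the sets produced in lines 2 and 3.

In the subroutine, $D_i=\mathcal L_i(\Theta)$ and $\Phi=\sum_iD_i$ always refer to the current set $\Theta$.

**Algorithm 2: $\mathrm{Audition}(\Theta^0,s)$**

Start with $\Theta=\Theta^0$ and $\Lambda=0$, and run phases one after another.

1. A **phase** sets its *scale* to $\Lambda\leftarrow\max\{2\Lambda,1/\Phi\}$ and runs stages $t=0,1,2,\dots$. It ends after the first stage that fails to reduce $\Phi$ to at most a quarter of its value at the start of that stage.
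2. **Stage** $t$ consists of $2^t$ cascades.
3. A **cascade** sets $b_i=0$ for all users and runs passes $g=0,\dots,t$.
4. **Pass** $g$ has three parts.
   - **User selection.** For $\Lambda$ units of simulated time, draw each user $i$ at rate $(D_i-b_i)^+$.
   - **New service.** When user $j$ is drawn, query $\phi_j$. With probability $4^{g-t}$, *keep* it: add it to $\Theta$ at once, deploy $\Theta$, and record the drop in $\Phi$ as its *gain*.
   - **User behavior.** At the end of the pass, deploy $\Theta$ together with all preferences drawn in the pass. Set $b_i$ to the loss reported by user $i$, and withdraw the services that were not kept.

Stop as soon as $2s$ services have been kept, $\Phi=0$, or $120s$ draws have been made. **Return** $\Theta^0$ together with the $s$ kept services of largest gain (all of them if there are fewer).

The draws are simulated with exponential waiting times. After a pass with no draws, all rates in the rest of the cascade are zero, so the rest can be skipped. The algorithm needs no knowledge of $c_{ij}$ or $\mathrm{OPT}$. It uses the same kinds of feedback as AcQUIre, but it also deploys trial services that it later withdraws.

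**Theorem 3.1.** There is a universal constant $C$ with the following property. Under Assumptions 2.1 and 2.2, for all integers $0\le\Delta<k$, Algorithm 1 makes at most $k+\Delta$ preference queries and $O(k)$ deployments, and runs in expected time $O(nk)$. It returns a set $\Theta$ of at most $k$ services with

$$\mathbb E[\mathcal L(\Theta)]\le C\,K_{\rm OPT}\Big(1+\log\frac k{\Delta+1}\Big)\mathrm{OPT}.$$

The proof is in Appendix A. The idea is as follows. AcQUIre loses $\log k$ because an outlier can be sampled throughout the time it takes to collect $k$ clusters.

In Audition, the first pass of a late cascade almost never keeps a service. In later passes, a user is sampled only if an earlier trial service would have helped them. That trial service had a comparable chance of being kept, and keeping it would have removed this part of the user's loss for good. Each part of a user's loss can therefore attract only a bounded amount of sampling, however many stages are run.

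An expensive cluster, in contrast, sustains itself through a cascade. A typical member drawn in one pass helps the other members, so one of them is likely to be drawn in the next pass.

**Key characteristics of the bound.**

- With $(1+\varepsilon)k$ queries, $0<\varepsilon<1$, the ratio is $O(K_{\rm OPT}\log(2/\varepsilon))$, independent of $k$.
- Alignment between different clusters plays no role.
- Our constant $C$ is large and unoptimized. The output is, however, never worse than that of the AcQUIre run in line 2.

The trade-off between queries and loss is optimal.

**Theorem 3.2.** Let $0\le\Delta<k$. For every randomized algorithm that makes at most $k+\Delta$ preference queries and finitely many deployments, there is an instance with all $c_{ij}=1$ and $\mathrm{OPT}>0$ on which its expected loss is at least $\frac1{24}\log\frac k{\Delta+1}\cdot\mathrm{OPT}$.

**No extra queries.** When $\Delta=0$, the logarithm must stay, but the constant of [3] can be made sharp.

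**Theorem 3.3.** Under Assumptions 2.1 and 2.2, suppose that $c_{ij}\ge c>0$ whenever $i$ and $j$ share a cluster. Then the output $\Theta_k$ of AcQUIre satisfies

$$\mathbb E[\mathcal L(\Theta_k)]\le\frac{1+c}{c^2}(1+S_{k-1})\,\mathrm{OPT}.$$

Conversely, for every $c\in(0,1]$, $k\ge2$ and $\eta>0$, there is an instance with all $c_{ij}=c$ on which its expected ratio exceeds $\frac{1+c}{c^2}(1+S_{k-2})-\eta$.

Theorems 3.2 and 3.3 are proved in Appendices B and C.

## 4 Consequences for Linear Predictors

For linear prediction, $\mathcal L_i(\theta)=(\theta-\phi_i)^\top\Sigma_i(\theta-\phi_i)$, where $\Sigma_i$ is a positive definite feature covariance. Suppose that $\Sigma_i\preceq\chi\Sigma_j$ whenever $i$ and $j$ share a cluster. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ lets us take $c_{ij}=1/(2\chi)$ for these pairs. We obtain the following guarantees, whatever the condition numbers across clusters.

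| Result | Preference queries | Expected ratio |
|---|---|---|
| Bose et al. [3] | $k$ | $16\chi^2(2+\log k)$ |
| Theorem 3.3 | $k$ | $(4\chi^2+2\chi)(1+S_{k-1})$ |
| Theorem 3.1 | $(1+\varepsilon)k$ | $O(\chi^2\log(2/\varepsilon))$ |

The same bounds hold for the optimality gaps of $L$-smooth, $\mu$-strongly convex functions, with $\chi=L/\mu$, because each gap lies between $\frac\mu2\|\theta-\phi_i\|^2$ and $\frac L2\|\theta-\phi_i\|^2$. So $\varepsilon k$ extra queries also remove the logarithm in the setting of [6].

## 5 Conclusion

Querying a small constant fraction more users removes the dependence on $k$ from service initialization, even when users are aligned only within their own clusters. Fewer extra queries cannot achieve this. We have not determined the best dependence on $K_{\rm OPT}$ over all algorithms.

## Appendix A: Proof of Theorem 3.1

If $\mathrm{OPT}=0$, there are at most $k$ distinct preferences and AcQUIre finds them all. We therefore assume $\mathrm{OPT}>0$, in which case all $k$ clusters are nonempty.

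Let $o_i=\mathcal L_i(\Theta_{\rm OPT})$ and $\mathrm{OPT}(B)=\sum_{i\in B}o_i$. For a cluster $B$ and a user $j\in B$, define

$$X_j=\sum_{i\in B}\mathcal L_i(\phi_j),\qquad\sigma_B=\min_{j\in B}\sum_{i\in B}c_{ij},\qquad h_B=\frac1{\sigma_B}\sum_{j\in B}X_j,\qquad h=\sum_Bh_B.$$

Let $G_B=\{j\in B:X_j\le4h_B\}$ be the set of *typical* members of $B$. For the current set $\Theta$, let $M_B=\sum_{i\in B}D_i$.

### A.1 Clusters and the first $k-s$ services

**Lemma A.1.** We have $2h\le K_{\rm OPT}\mathrm{OPT}$ and $\frac1{|B|}\sum_{j\in B}X_j\le h_B$. Moreover, for every nonempty $\Theta$,

$$\sum_{j\in B}D_j\min\{M_B,X_j\}\le2h_BM_B,\tag{2}$$

$$\sum_{j\in G_B}D_j\ge\tfrac34M_B-h_B.\tag{3}$$

*Proof.* Everything except (3) is essentially in [3]. Assumption 2.2(ii), at the optimal service of $B$, gives

$$\sum_{j\in B}X_j\le\sum_{i,j\in B}\frac{o_i+o_j}{c_{ij}}\le2\,\mathrm{OPT}(B)\max_{j\in B}\sum_{i\in B}\frac1{c_{ij}}.$$

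This proves the first claim. The second follows from $\sigma_B\le|B|$.

Assumption 2.2(i), at the service chosen by $i$, gives $c_{ij}D_j\le D_i+\mathcal L_i(\phi_j)$. Summing over $i\in B$ yields

$$D_j\le(M_B+X_j)/\sigma_B.\tag{4}$$

Inequality (2) follows because $(M_B+X_j)\min\{M_B,X_j\}\le2M_BX_j$.

Finally, $|B\setminus G_B|\le\sigma_B/4$ by Markov's inequality; if $h_B=0$, this set is empty. Summing (4) over $B\setminus G_B$ gives at most $M_B/4+h_B$, which proves (3). ∎

The next lemma is the potential argument of [5], in the balanced form of [7]. We use it again in Appendix C.

**Lemma A.2.** Suppose there are numbers $\gamma_B\ge\frac1{|B|}\sum_{j\in B}X_j$ and, for every nonempty $\Theta$, weights $a_j\in[0,D_j]$ that do not increase as $\Theta$ grows and satisfy

$$\sum_{j\in B}(D_j-a_j)\le\gamma_B,\qquad\sum_{j\in B}a_j\min\{M_B,X_j\}\le\gamma_B\sum_{j\in B}a_j.$$

Let $0\le s<k$. After $k-s$ steps of AcQUIre, let $J$ be the total loss outside the $s$ clusters of largest loss. Then

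$$\mathbb EJ\le(1+S_{k-1}-S_s)\sum_B\gamma_B.$$

*Proof.* The first draw *settles* its cluster. A later draw $j$ from an unsettled cluster settles it with probability $a_j/D_j$, using a coin that ex’ts only in the analysis. All other draws are *misses*. After $r$ draws with $W$ misses, there are $u=k-r+W$ unsettled clusters. Put

$$R=\sum_{B\text{ settled}}M_B+\sum_{B\text{ unsettled}}\gamma_B,\qquad U=\sum_{B\text{ unsettled}}\ \sum_{j\in B}a_j,\qquad\Psi=\frac{WU}u,$$

with $\Psi=0$ if $u=0$. Given that a draw settles $B$, the new loss of $B$ has mean at most $\gamma_B$. Hence $\mathbb ER\le\sum_B\gamma_B$ at every step.

Consider draw $r+1\le k$. If it settles a cluster, that cluster is chosen in proportion to its weight. By Cauchy–Schwarz, $U$ then drops by at least $U/u$ in expectation. So $\Psi$ does not increase in expectation; note that $W=0$ if $u=1$.

A miss has probability at most $R/\Phi$ and raises $\Psi$ by at most $U/u\le\Phi/(k-r)$. Since $\Psi=0$ after the first draw, after $k-s$ draws we have

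$$\mathbb E\Psi\le(S_{k-1}-S_s)\sum_B\gamma_B.$$

At that time $u=s+W$. Omitting the $s$ unsettled clusters of largest weight leaves loss at most $R+\Psi$. ∎

By Lemma A.1, we may take $a_j=D_j$ and $\gamma_B=2h_B$. This gives

$$\mathbb EJ\le2h\big(1+\log(k/s)\big)\quad(s\ge1),\qquad\mathbb E[\mathcal L(\Theta_k)]\le2h(2+\log k).\tag{5}$$

### A.2 One run of Audition

Fix $s\ge1$ and $\Theta^0$. Call the $s$ clusters of largest loss under $\Theta^0$ the *targets*, and let $J$ be the loss of all other users under $\Theta^0$.

A target becomes *covered* when a draw from it is first kept. Every other kept draw is a *miss*. Let $Y_B$ be the loss of a target $B$ just after it becomes covered, with $Y_B=0$ if this never happens.

In this subsection we remove the cap of $120s$ draws. We use two standard facts about a counting process $N$ with integrated rate $A$. First, $\mathbb EN=\mathbb EA$ at stopping times. Second, for each $\lambda>0$,

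$$\lambda^Ne^{-(\lambda-1)A}\ \text{ is a nonnegative supermartingale starting at }1.\tag{6}$$

**Lemma A.3 (Cost of a run).** The run has expected time $O(ns)$, and it makes $120s$ or more draws with probability at most $2e^{-s}$.

*Proof.* Let $A$ be the integrated draw rate over the whole run, and let $A_0$ be the part from stages with $t=0$.

In a given phase, let $\mu$ be the value of $\Lambda\Phi$ at the end of stage $0$, or zero if that stage is not completed. The integrated rate of stage $0$ is at least $\mu$. Stage $t\ge1$ starts with $\Lambda\Phi\le4^{1-t}\mu$ and has $(t+1)2^t$ passes. The later stages thus contribute at most

$$\sum_{t\ge1}(t+1)2^t4^{1-t}\mu=12\mu.$$

Hence $A\le13A_0$.

Every draw in a stage $0$ is kept, so there are at most $2s$ such draws. Thus $\mathbb EA_0\le2s$, and (6) with $\lambda=1/2$ gives $\Pr(A_0>6s)\le4^se^{-3s}\le e^{-s}$. By (6) with $\lambda=2$, the probability of making $120s$ draws while $A\le78s$ is at most $e^{78s}2^{-120s}\le e^{-s}$. This proves the second claim.

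Each draw and each cascade accounts for $O(n)$ time, and the expected number of draws is at most $26s$. Each phase starts with $\Lambda\Phi\ge1$, so it keeps a service with probability at least $1-1/e$. There are therefore $O(s)$ phases in expectation.

Given its past, stage $t\ge1$ contains a draw with probability at most $4\mu2^{-t}$. Reaching stage $t+2$ requires draws in both stages $t$ and $t+1$. The expected number of cascades in a phase is therefore at most

$$7+\sum_{t\ge1}2^{t+2}\min\{1,16\mu^24^{-t}\}=O(1+\mu).$$

The values of $\mu$ sum to at most $A_0$, which proves the first claim. ∎

The *keep rate* of user $i$ in pass $g$ of stage $t$ is $4^{g-t}(D_i-b_i)^+$. The next lemma is the source of the improvement: its bound does not depend on the number of stages.

**Lemma A.4 (Bounded sampling).** Fix a user $i$ and a stopping time $T_0$, and let $D_i^0$ be the loss of $i$ at $T_0$. There is a random variable $V_i$ such that:

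- its conditional mean, given the history up to $T_0$, is at most $10D_i^0$;
- at every later time, the keep rate of $i$ integrated from $T_0$ is at most $\Lambda V_i$, where $\Lambda$ is the scale at that later time.

*Proof.* Split the rate into levels:

$$(D_i-b_i)^+=\int_0^{D_i^0}\mathbf 1\{b_i\le x<D_i\}\,dx.$$

Fix a level $x$. Call a draw $j$ after $T_0$ *$x$-helpful* if $\mathcal L_i(\phi_j)\le x<D_i$ just before the decision whether to keep it. Let $\Gamma(x)$ be the sum of the keep probabilities of all $x$-helpful draws in the rest of the run.

Once such a draw is kept, $D_i\le x$ forever. So at most one is kept, and the conditional mean of $\Gamma(x)$ is at most $1$.

We bound the contribution of level $x$ up to a time with scale $\Lambda$ by distinguishing three kinds of passes.

- Passes with $g=0$ in a phase of scale $\Lambda'$ contribute at most $\sum_{t\ge0}2^t4^{-t}\Lambda'=2\Lambda'$. Scales at least double, so the total is at most $4\Lambda$.
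- The pass containing $T_0$ and the next pass contribute at most $2\Lambda$.
- Any other pass has $g\ge1$ and contributes only if $b_i\le x<D_i$ at some moment. The preceding pass must then contain an $x$-helpful draw, whose keep probability was $4^{g-1-t}$. The contribution is at most $4^{g-t}\Lambda$, which is $4\Lambda$ times that probability. Distinct passes are charged to distinct draws, so the total is at most $4\Lambda\Gamma(x)$.

Take $V_i=\int_0^{D_i^0}(6+4\Gamma(x))\,dx$. ∎

**Lemma A.5 (Covered targets).** Every target $B$ satisfies $\mathbb EY_B\le22h_B$.

*Proof.* Let $I$ be the integral of $M_B$ over all the time in stages with $t=0$ during which $B$ is uncovered. Then $\mathbb EI$ is the probability that $B$ becomes covered in such a stage, so $\mathbb EI\le1$. By (2), covering in these stages contributes at most $2h_B\mathbb EI$ to $\mathbb EY_B$.

Now condition on the history at the end of a stage $0$ that leaves $B$ uncovered. By Lemma A.4, user $j\in B$ is kept later in this phase with probability at most $10\Lambda D_j$. Covering in the rest of the phase therefore contributes at most

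$$10\Lambda\sum_{j\in B}D_j\min\{M_B,X_j\}\le20h_B\Lambda M_B.$$

Losses only decrease, so $\Lambda M_B$ is at most the contribution to $I$ of the stage just finished. Summing over phases gives at most $20h_B\mathbb EI$. ∎

**Lemma A.6 (Progress in a stage).** Condition on the history at the start of a stage with scale $\Lambda$. There are independent variables $\xi_B\ge0$, one for each target, such that $\mathbb Ee^{\xi_B/2}\le4$ and, if the stage is completed, it ends with

$$M_B\le7h_B+2\xi_B/\Lambda.$$

*Proof.* For each pass and each target $B$, generate the draws from $G_B$ by running a separate unit Poisson process at speed equal to the total draw rate of $G_B$. Let $Z$ be its first arrival time. These variables are independent unit exponentials, and the pass draws from $G_B$ if the integrated rate of $G_B$ reaches $Z$.

Let $\xi_B$ be the minimum, over the $2^t$ cascades, of the largest of the $t+1$ variables $Z$ belonging to $B$ in that cascade.

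Let $M_B'$ be the loss of $B$ at the end of the stage, and consider any cascade. If each of its passes draws from $G_B$, then such a draw in the last pass is kept, and $M_B'\le4h_B$.

Otherwise, take its first pass with no draw from $G_B$. Either $g=0$ or the preceding pass drew a member of $G_B$. In both cases $\sum_{i\in B}b_i\le4h_B$. By (3), the draw rate of $G_B$ throughout this pass is at least $\frac34M_B'-5h_B$. Hence

$$\Lambda\big(\tfrac34M_B'-5h_B\big)\le Z.$$

Applying this to the cascade that attains the minimum proves the bound on $M_B'$.

For the moment bound, let $p=e^{-y}\le1/3$ and $f_t=1-(1-p)^{t+1}$, so that $\Pr(\xi_B>y)=f_t^{2^t}$. With $a=(1-p)^{t+1}\le1-p$,

$$f_t-f_{t+1}^2=a\big(1-2p-a(1-p)^2\big)\ge ap(1-3p+p^2)\ge0.$$

Thus $\Pr(\xi_B>y)\le f_0=e^{-y}$ for $y\ge\log3$. So $\xi_B$ is stochastically dominated by $\log3$ plus a unit exponential, and $\mathbb Ee^{\xi_B/2}\le2\sqrt3<4$. ∎

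**Lemma A.7 (Loss of a run).** Let $H\ge J+h$ be positive, and let $z\ge3$. With probability at least $1-700/z$, the returned set has loss at most $1200Hz\log z$.

*Proof.* Put $\tau=600Hz\log z$ and $\Lambda_1=1/(zH)$.

**Step 1: Bounding the misses.** Apply Lemma A.4 to each user outside the targets, starting at time zero. Apply it also to each user in a target, starting when that target becomes covered. Let $V$ be the sum of the resulting variables.

At all times, the integrated rate of misses is at most $\Lambda V$. By Lemma A.5,

$$\mathbb EV\le10(J+22h)\le220H.$$

The same lemma shows that $Q=J+7h+\sum_BY_B$ has mean at most $29H$.

Let $W$ denote the current number of misses, and consider three events.

- (E1) $V\le zH$ and $Q\le zH$.
- (E2) No miss occurs in a phase of scale at most $2\Lambda_1$.
- (E3) At all times, $W\le\frac32(\Lambda V+\log z)$.

By Markov's inequality, (E1) fails with probability at most $249/z$, and (E2) fails with probability at most $2\Lambda_1\mathbb EV\le440/z$. The maximal inequality for (6), with $\lambda=2$, shows that (E3) fails with probability at most $1/z$.

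On these events, $W\ge1$ implies $\Lambda zH>2$. Therefore, at all times,

$$W\le3\Lambda zH\log z=\Lambda\tau/200.\tag{7}$$

**Step 2: Phases do not end too early.** Consider a stage that starts with loss $\Phi$ and with $u$ uncovered targets. Call it *unlucky* if

$$\Lambda\ge\Lambda_1,\qquad\Phi>\tau,\qquad\Lambda\Phi\ge100u,\qquad\sum_{B\text{ uncovered}}\xi_B>\Lambda\Phi/16.$$

Given a history satisfying the first three conditions, Lemma A.6 bounds the probability of the fourth by $4^ue^{-\Lambda\Phi/32}\le e^{-\Lambda\Phi/64}$.

Scales at least double between phases. Within a phase, the starting losses of successive stages fall by a factor of at least $4$. Along every run, these conditional probabilities therefore sum to at most

$$\sum_{a,b\ge0}\exp\big(-2^a4^b\Lambda_1\tau/64\big)\le\sum_{a,b\ge0}z^{-9(1+a+b)}\le1/z.$$

So with probability at least $1-700/z$, events (E1)–(E3) hold and no stage is unlucky. Assume this from now on.

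By Lemma A.6, a completed stage ends with loss at most $Q+\frac2\Lambda\sum_{B\text{ uncovered}}\xi_B$. Since $Q\le\tau/8$, a stage that starts with $\Phi>\tau$ and ends its phase must satisfy the fourth condition above. If its scale is at least $\Lambda_1$, it must therefore have started with

$$\Lambda\Phi<100u.\tag{8}$$

**Step 3: A time with many uncovered targets.** If $\mathcal L(\Theta^0)\le\tau$, we are done. Otherwise, let $T$ be the first time at which $\Phi\le\tau$ or $2s$ services have been kept.

From now on, let $\Lambda$, $W$ and $N$ be the scale, the number of misses and the number of kept services at time $T$. Subscripts on $\Phi$ and $u$ denote times. We have

$$N=s+W-u_T.$$

If $W=0$, then $N\le s$ and hence $\Phi_T\le\tau$. Suppose instead that $W\ge1$, so $\Lambda>2\Lambda_1$. We claim that some time $T_0\le T$ satisfies

$$\Phi_{T_0}>\tau,\qquad\Lambda\Phi_{T_0}\le200u_{T_0}.\tag{9}$$

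If the current scale was obtained by doubling, let $T_0$ be the start of the last stage of the preceding phase, and use (8). Otherwise, let $T_0$ be the start of the current phase. Then $\Lambda\Phi_{T_0}=1$, and $u_{T_0}\ge1$ because $\Phi_{T_0}>Q$. This proves the claim.

Combining (7) and (9) gives

$$W\Phi_{T_0}\le\tau u_{T_0}.\tag{10}$$

In particular, $W<u_{T_0}\le s$. Hence $N<2s$, and again $\Phi_T\le\tau$.

**Step 4: Discarding services.** The first $N$ kept services have total gain at least $\mathcal L(\Theta^0)-\tau$. If $N>s$, then $W\ge1$ and we must discard $N-s=W-u_T$ of them.

At least $u_{T_0}-u_T>W-u_T$ services were kept between $T_0$ and $T$, with total gain at most $\Phi_{T_0}$. By (10), the $W-u_T$ smallest of these gains sum to at most

$$\frac{W-u_T}{u_{T_0}-u_T}\,\Phi_{T_0}\le\frac W{u_{T_0}}\,\Phi_{T_0}\le\tau.$$

In every case, then, some set of at most $s$ kept services has total gain at least $\mathcal L(\Theta^0)-2\tau$. The same holds for the services selected by Audition, since they have the largest gains.

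Add the selected services to $\Theta^0$ in the order in which they were kept. Each is added to a subset of the services that originally preceded it, so it reduces the loss by at least its recorded gain. The returned set therefore has loss at most $2\tau$. ∎

### A.3 Completing the proof

*Proof of Theorem 3.1.* The number of preference queries is at most $k+240s\le k+\Delta$. Audition deploys only after a kept draw or a nonempty pass, and comparing the final sets takes at most three deployments. So there are $O(k)$ deployments. The running time follows from Lemma A.3.

If $s=0$, then $\Delta+1\le240$, and the loss bound follows from (5) and Lemma A.1.

Suppose $s\ge1$, and condition on $\Theta^0$. By Lemma A.7, the better of two independent uncapped runs has loss above $1200Hz\log z$ with probability at most $(700/z)^2$. Summing over $z=4,8,16,\dots$ and letting $H$ decrease to $J+h$ shows that its expected loss is at most $C_1(J+h)$, for a universal constant $C_1$.

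By Lemma A.3, the cap affects one of the two runs with probability at most $4e^{-s}$. In that event, we bound the output's loss by that of the full AcQUIre run. Given $\Theta^0$, that run is independent of both auditions. Using (5),

$$\mathbb E[\mathcal L(\Theta)]\le C_1h\big(3+2\log(k/s)\big)+8he^{-s}(2+\log k).$$

Since $e^{-s}(2+\log s)\le1$, the right side is $O\big(h(1+\log(k/s))\big)$. Finally, $s\ge(\Delta+1)/480$ and $2h\le K_{\rm OPT}\mathrm{OPT}$. ∎

## Appendix B: Proof of Theorem 3.2

Put $q=\Delta+1$ and $L=\log(k/q)$. We may assume $L\ge1$, since every approximation ratio is at least $1$. Let $w=\lceil L\rceil$.

Partition the users uniformly at random into $k$ large groups of size $w$ and $6q$ singleton groups. Give each group an independent uniform preference in $[0,1]$, and let $\mathcal L_i(\theta)=\mathbf 1\{\theta\ne\phi_i\}$. Then (1) holds with $c=1$, and $0<\mathrm{OPT}\le6q$.

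Call a group *found* once one of its members has been queried. Almost surely, no deployed or returned service equals the preference of an unfound group. Deployments therefore reveal at most the membership of found groups.

The remaining users are exchangeable, so querying one of them finds a new group with probability proportional to its size. The found groups thus form a prefix, of length at most $k+\Delta$, of a size-biased random order. Generate this order with independent exponential clocks whose rates are the group sizes.

Consider time $T=L/w\ge1/2$. The number of large clocks that have not rung is $\operatorname{Bin}(k,q/k)$. The number of singleton clocks that have rung is independent of it and stochastically dominates $\operatorname{Bin}(6q,1/3)$.

A binomial variable with integer mean is at least its mean with probability at least $1/2$. So with probability at least $1/4$, at least $q$ large clocks have not rung and at least $2q$ singleton clocks have.

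On this event, the first $k+\Delta$ groups include at most $k-q$ large groups. Indeed, either they all ring by time $T$, or they include $2q$ singletons. The loss is then at least $qw\ge qL$.

The expected ratio is therefore at least $L/24$. Averaging over the random instance gives a fixed instance with this ratio. ∎

## Appendix C: Proof of Theorem 3.3

Put $\rho=1/c\ge1$.

**Upper bound.** We verify the hypotheses of Lemma A.2 with $\gamma_B=(\rho+\rho^2)\mathrm{OPT}(B)$. Taking $s=0$ then gives the result.

For $i,j\in B$, Assumption 2.2 gives

$$\mathcal L_i(\phi_j)\le\rho(o_i+o_j),\qquad D_j\le\rho(D_i+\rho o_i)+\rho^2o_j.$$

In particular,

$$X_j\le\rho\,\mathrm{OPT}(B)+\rho|B|o_j,\tag{11}$$

so the average of $X_j$ over $B$ is at most $2\rho\,\mathrm{OPT}(B)\le\gamma_B$.

Define

$$\delta=\min_{i\in B}(D_i+\rho o_i),\qquad a_j=\min\{D_j,\ \rho(\delta-o_j)^+\}.$$

These weights do not increase as services are added. Since $\delta-\rho o_j\le D_j\le\rho\delta+\rho^2o_j$, we have

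$$D_j-a_j\le(\rho+\rho^2)o_j,\qquad(\delta-\rho o_j)^+\le a_j\le\rho(\delta-o_j)^+.$$

The first inequality gives $\sum_{j\in B}(D_j-a_j)\le\gamma_B$.

Let $\bar o=\mathrm{OPT}(B)/|B|$ and $\beta=(\delta-\rho\bar o)^+$. We claim that

$$a_j(o_j-\rho\bar o)\le\rho\beta(o_j-\bar o).$$

There are three cases.

- If $o_j\ge\rho\bar o$, then $a_j\le\rho\beta$ and $0\le o_j-\rho\bar o\le o_j-\bar o$.
- If $\bar o\le o_j\le\rho\bar o$, the left side is nonpositive and the right side is nonnegative.
- If $o_j\le\bar o$, then $a_j\ge\beta$ and $\rho\bar o-o_j\ge\rho(\bar o-o_j)\ge0$.

Summing the claim over $B$ gives $\sum_ja_jo_j\le\rho\bar o\sum_ja_j$. Together with (11), this yields $\sum_ja_jX_j\le\gamma_B\sum_ja_j$, as required.

**Lower bound.** Work in $\mathbb R^{k-1}$ with the $\ell_1$ distance and basis $e_0,\dots,e_{k-2}$. For $m\ge2$, place

- $N$ users at the origin;
- one *isolated* user at $we_a$ for each $a=1,\dots,k-2$;
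- $m$ *core* users at $Re_0$, and one *outlier* at $(R+1)e_0$.

Let $\theta^*=(R+m^{-2})e_0$. Loss equals distance, with two exceptions. A core user's loss at the outlier's preference is $\rho$. The outlier's loss is $\rho$ times distance at every service other than $\theta^*$.

Then (1) holds. Serving the origin, the isolated users and $\theta^*$ shows that $\mathrm{OPT}\le1+1/m$.

Let $N\to\infty$, and then $R\to\infty$. In the limit, the first draw is at the origin. The second is the outlier with probability $\rho/(m+\rho)$, and a core user otherwise. The remaining loss $y$ of the core and the outlier is $\rho m$ in the first case and $\rho$ in the second.

With probability

$$P=\prod_{j=1}^{k-2}\frac{jw}{jw+y},$$

the remaining draws collect all the isolated users, and the final loss is $y$. Otherwise an isolated user is left with loss $w$. As $w\to\infty$,

$$Py+(1-P)w\longrightarrow y(1+S_{k-2}).$$

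Finally, $\mathbb Ey=m(\rho^2+\rho)/(m+\rho)$, which tends to $\rho^2+\rho=(1+c)/c^2$ as $m\to\infty$. ∎
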